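# Bellman Rank versus Bellman Eluder Dimension: Tight Dependence on the Size of the Function Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Jin, Liu and Miryoosefi (2021) for reinforcement learning with low Bellman Eluder (BE) dimension grow linearly with the logarithm of the size $N$ of the function class. We determine how far this can be improved. Fix the dimension, the accuracy, the horizon $H$ and the number of actions $A$. The optimal number of episodes is then $\Theta(\log N)$ for BE dimension with respect to roll-in distributions, $\Theta(1)$ for BE dimension with respect to Dirac distributions, and $\Theta(\sqrt{\log N})$ for Q-type Bellman rank. For an unrestricted class on $S$ states, the three rates are $\Theta(S)$, $\Theta(1)$ and $\Theta(\log S)$, so passing from Bellman rank to BE dimension can lose exponentially. Our main lower bound also shows that the square root comes with a factor $A^{\Omega(H)}$, and that every guarantee polynomial in the rank and horizon is nearly linear in $\log N$. Finally, we give a class of Littlestone dimension one that cannot be learned even at Bellman rank one.

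## 1 Introduction

Guarantees for reinforcement learning (RL) with general function approximation usually multiply two quantities. A structural dimension pays for exploration, and the logarithm of the size $N$ of the function class pays for estimation. Jin et al. (2021) give a very general result of this form. Their Bellman Eluder (BE) dimension is small whenever the Bellman rank is small and, under completeness, whenever the Eluder dimension is small. Their algorithm GOLF finds an $\epsilon$-optimal policy in $\tilde O(H^2d\log N/\epsilon^2)$ episodes when the BE dimension is $d$.

The factor $\log N$ looks like the ordinary price of a union bound, but the usual lower bounds do not justify it in the Q-type setting of that paper. In hard linear problems, $\log N$ is tied to $d$ and $H$. In the usual hard contextual bandits, the Q-type Bellman rank grows with the class. Neither kind of example says what happens when the dimension stays fixed and the class grows.

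<p align="center"><b>Once the dimension is bounded, how much does a large function class cost?</b></p>

The answer depends on which dimension is bounded, although Jin et al. (2021) treat all three of the following with one theorem.

| | Dirac BE dimension | Q-type Bellman rank | Roll-in BE dimension |
|---|:---:|:---:|:---:|
| At most $N$ functions, any state space | $\Theta(1)$ | $\Theta(\sqrt{\log N})$ | $\Theta(\log N)$ |
| At most $S$ states, any function class | $\Theta(1)$ | $\Theta(\log S)$ | $\Theta(S)$ |

*Table 1: Optimal number of episodes for fixed dimension, accuracy, horizon and number of actions.*

Our contributions are as follows.

- We construct Bellman complete problems of Q-type Bellman rank $d$ that require
$$\Omega\left(\min\left\{\sqrt{\frac{dA^{H-2}\log N}{H^2\log A}},\ \frac{\log N}{(\log\log N)^2}\right\}\right)$$
episodes. Hence no guarantee polynomial in the other parameters can reduce the exponent of $\log N$, even with two actions.
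- We show that the square root is the true rate. A new algorithm learns with $A^{O(H)}\sqrt{d\log N}/\epsilon^2$ episodes, plus a term independent of $N$, under realizability alone.
- We settle the remaining entries of Table 1, which separates Bellman rank from BE dimension exponentially. We also show that the VC or Littlestone dimension of the class cannot replace $\log N$.

### 1.1 Related works

**Upper bounds with general function approximation.** The sample complexity bounds of Jiang et al. (2017), Jin et al. (2021) and Du et al. (2021) are linear in $\log N$. Later work sharpens the dependence on the horizon (Agarwal et al., 2023) or enlarges the family of problems (Xie et al., 2023; Liu et al., 2025), and retains at least this dependence. We know of no earlier guarantee for low Bellman rank that is sublinear in $\log N$.

**Lower bounds.** Zanette et al. (2020) and Zhou et al. (2021) treat linear classes. Agarwal et al. (2012) show that $\log N$ is necessary in contextual bandits. These have V-type Bellman rank one, but their Q-type rank can be as large as the number of contexts (Agarwal and Zhang, 2022, Appendix B). Proposition 13 of Jin et al. (2021) and the examples of Li et al. (2022) separate the numerical values of rank and Eluder-type dimensions. We separate the sample complexities that they permit.

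**Learning from covers.** Small covers suffice for classification under a known distribution (Benedek and Itai, 1991), but not under an unknown one (Dudley et al., 1994). Our rate $\sqrt{\log N}$ quantifies this obstruction under a rank constraint. Our algorithm combines uniformly random trajectories (Kearns et al., 1999) with the idea of adding the test point to the sample before predicting (Haussler et al., 1994; Alon et al., 2021).

## 2 Preliminaries

We use the episodic model of Jin et al. (2021). An MDP has $S$ states, $A\ge2$ actions, horizon $H$ and a fixed initial state $s_1$. The state space may be infinite. Rewards are deterministic, nonnegative, and sum to at most one on every trajectory. We write $Q^\star,V^\star$ for the optimal value functions and
$$(\mathcal T_hu)(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}\max_{a'}u(s',a')$$
for the Bellman operator.

A learner plays $n$ episodes and outputs a policy $\hat\pi$, which may be randomized and may depend on the history within an episode. Its *error* is $\mathbb E[V_1^\star(s_1)-V_1^{\hat\pi}(s_1)]$. The *sample complexity* of a family of problems is the least $n$ for which some learner has error at most $\epsilon$ on all of them.

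### 2.1 Function approximation

A *problem* is an MDP together with a known class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of $[0,1]$-valued functions of a state and an action. We set $f_{H+1}=0$. The problem is *realizable* if $Q^\star\in\mathcal F$, and *complete* if $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$. Completeness implies realizability by backward induction.

For $u\in\mathcal F_h$, let $\pi_u$ be its greedy decision rule, with any fixed tie-breaking. Let $\pi_f=(\pi_{f_1},\dots,\pi_{f_H})$.

### 2.2 Bellman rank and BE dimension

The *(Q-type) Bellman rank* is the maximum over $h$ of the rank of the matrix
$$\mathcal E_h(f,f')=\mathbb E_{\pi_{f'}}\big[(f_h-\mathcal T_hf_{h+1})(s_h,a_h)\big],\qquad f,f'\in\mathcal F.$$

For a function class $\mathcal G$ and a family of distributions $\mathcal D$, the dimension $\dim_{\rm DE}(\mathcal G,\mathcal D,\omega)$ is the greatest length of a sequence $\mu_1,\mu_2,\ldots\in\mathcal D$ with the following property. For some $\omega'\ge\omega$, every index $i$ has a witness $g_i\in\mathcal G$ with
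$$\sum_{t<i}(\mathbb E_{\mu_t}g_i)^2\le\omega'^2\qquad\text{and}\qquad|\mathbb E_{\mu_i}g_i|>\omega'.$$

The *BE dimension at scale $\omega$* is the maximum over $h$ of this quantity for $\mathcal G=\{f_h-\mathcal T_hf_{h+1}:f\in\mathcal F\}$. The *Dirac* version takes $\mathcal D=\mathcal D_\Delta$, the point masses. The *roll-in* version takes the laws of $(s_h,a_h)$ under the policies $\pi_f$. The learner is given an upper bound $d\ge1$ on the relevant rank or dimension.

We use one result of Jin et al. (2021), their Theorem 15. Suppose a complete problem has Dirac or roll-in BE dimension at most $d$ at scale $K^{-1/2}$. Then, with probability $1-\delta$, the regret of GOLF over $K$ episodes is
$$O\Big(H\sqrt{dK\log\big(\mathcal N_{\mathcal F}(1/K)\,KH/\delta\big)}\Big),\tag{1}$$
where $\mathcal N_{\mathcal F}$ is the covering number in the supremum norm.

## 3 Three Rates of Growth

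We first state the overall picture, then treat the two versions of BE dimension. Bellman rank is the subject of Sections 4 and 5.

**Theorem 1.** *Fix $A\ge2$, $H\ge3$, $d\ge16$ and $0<\epsilon<1/8$. Consider the complete problems that have, respectively, Dirac BE dimension at most $d$ at every scale, Bellman rank at most $d$, or roll-in BE dimension at most $d$ at every scale. Their sample complexities grow with $N$ and with $S$ as in Table 1.*

### 3.1 The two versions of BE dimension

**Proposition 2 (roll-in BE dimension).** *For every $n\ge1$ there is a family of complete problems with $H=A=2$, $S=O(n)$, a common class with $\log|\mathcal F|=O(n)$, and roll-in BE dimension at most $16$ at every scale, on which every learner using $n$ episodes has worst-case error at least $1/8$.*

Thus the factor $\log N$ in the guarantees for GOLF and OLIVE is necessary at the level of generality at which they are stated. These problems have V-type Bellman rank one, since the state distribution does not depend on the policy. So the square-root rate is special to the Q-type rank.

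**Proposition 3 (Dirac BE dimension).** *Suppose a complete problem has Dirac BE dimension at most $d$ at scale $1/(2K)$. Without any data, the learner can find a complete product subclass $\mathcal F'$ with $\log\mathcal N_{\mathcal F'}(1/K)\le dH\log(1+2K\sqrt d)$. Consequently GOLF on $\mathcal F'$ has regret $\tilde O(dH^{3/2}\sqrt K)$, whatever the size of $\mathcal F$.*

This is an elementary variant of known bounds on entropy by Eluder dimension (Jin et al., 2021, Proposition 32; Hanneke, 2024). We include it to complete the table.

### 3.2 Relations with classical complexity measures

One might hope to replace the covering number by a combinatorial dimension of $\mathcal F$. This fails for guarantees that, like (1), do not depend on the number of actions.

**Proposition 4.** *There is a class $\mathcal F=\mathcal F_1\times\mathcal F_2$ of $\{0,1\}$-valued functions, on infinite state and action spaces, whose factors have Littlestone dimension one and which has the following property. For every learner and every $n$, some complete problem with class $\mathcal F$ and Bellman rank one makes the error after $n$ episodes equal to one.*

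## 4 Lower Bound for Bellman Rank

Proposition 2 keeps the BE dimension small by keeping the nonzero average residuals away from zero. This device does not control rank, which requires exact linear relations among the residuals.

### 4.1 Main result

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all $A\ge2$, $d\ge H\ge3$ and $N\ge16$. If*
$$1\le n\le c\cdot\min\left\{\sqrt{\frac{dA^{H-2}\log N}{H^2\log A}},\ \frac{\log N}{(\log\log N)^2}\right\},$$
*then there is a family of complete problems with Bellman rank at most $d$ and a common class of size at most $N$, on which every learner using $n$ episodes has worst-case error at least $1/8$.*

With $A=2$ and $d=H=3$, the bound is $\Omega(\sqrt{\log N})$. With $A=2$ and $d=H=\lceil\log_2\log N\rceil+2$, it is $\Omega(\log N/(\log\log N)^2)$. Therefore no learner achieves
$$\mathrm{poly}(d,H,A,1/\epsilon)\cdot(\log N)^{1-\kappa}$$
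for any constant $\kappa>0$. The nearly linear bound also holds with $d=H=3$ and $A=\lceil\log N\rceil$.

### 4.2 Key ideas in proving Theorem 5

**Step 1: Start from a hard problem of large rank.** Each episode presents one of many independent locks. The learner wins by entering that lock's secret action sequence. This is the familiar tree of depth $H-2$ with one good leaf (Krishnamurthy et al., 2016).

**Step 2: Make wrong hypotheses faint.** Each state carries a tag, and a hypothesis predicts a large reward only on tags that it recognizes. The true hypothesis recognizes every tag that occurs. One with wrong secrets recognizes exactly a $1/q$ fraction. A random polynomial, as in Shamir (1979), prevents $n+1$ tags from revealing the secrets. It adds about $n\log q$ to the log-size of each factor of the class.

**Step 3: Correct the rank exactly.** We add small rewards that turn each wrong hypothesis's predicted loss into a squared Euclidean distance between integer encodings of policies. A squared-distance matrix has low rank. For fixed $A$ and $H$, the encodings force $\log q\approx n/d$. Hence $\log N\approx n^2/d$.

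## 5 Algorithm RELIST

We now show that the square root can be attained. The algorithm replaces the greedy rules at each step by a short list, which it recomputes after seeing the current state.

Let $\Pi_h=\{\pi_u:u\in\mathcal F_h\}$. A *prefix* is an element $g$ of $\Pi_{<h}=\Pi_1\times\dots\times\Pi_{h-1}$. A trajectory $\tau^i$ *follows* $g$ if $a_t^i=g_t(s_t^i)$ for all $t<h$. For $u\in\mathcal F_h$ and $p\in\Pi_h$, define
$$w^i(g)=A^{h-1}\mathbf 1\{\tau^i\text{ follows }g\},\qquad \mathrm{gap}_u(s,p)=\max_au(s,a)-u(s,p(s)).$$

Given parameters $\Lambda,\beta$ and an index set $X$, call $C\subseteq\Pi_h$ *adequate* for $g$ if $|C|\le\Lambda$ and every $u\in\mathcal F_h$ has some $p\in C$ with
$$\sum_{i\in X:\ \tau^i\text{ follows }g}\mathrm{gap}_u(s_h^i,p)\le\beta.\tag{2}$$

Let $\mathrm{List}_X(g)$ be the first adequate set in a fixed order, or a fixed singleton if there is none. It is a symmetric function of the trajectories indexed by $X$, and it uses them only up to $s_h$.

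> **Algorithm 1: RELIST$(\mathcal F,n,\Lambda,\beta)$**
>
> 1. **Collect** $\tau^1,\dots,\tau^{2n-1}$ using uniformly random actions. Let $I=\{1,\dots,n\}$.
> 2. **Score** full policies by $U(g)=\frac1n\sum_{i\in I}w^i(g)\sum_hr_h^i$. Score shorter prefixes recursively by $U(g)=\max_{p\in\mathrm{List}_I(g)}U(g,p)$.
> 3. **Output** the following policy. Treat the current episode as $\tau^{2n}$. At step $h$, compute
> $$\hat p_h=\operatorname*{argmax}_{p\in\mathrm{List}_{[2n]}(\hat p_{<h})}U(\hat p_{<h},p),$$
> breaking ties in a fixed order, and play $\hat p_h(s_h)$.

The output depends on the history and need not be greedy for any member of $\mathcal F$. We make no claim of computational efficiency.

### 5.1 Theoretical guarantees

**Theorem 6.** *Consider a realizable problem with Bellman rank at most $d$, finitely many actions, and $|\mathcal F|\le N$, where at least one of $N$ and $S$ is finite. For every $\epsilon\in(0,1)$, RELIST with the parameters in Appendix C has error at most $\epsilon$ and uses*
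$$O\left(\frac{A^{2H}H^5}{\epsilon^2}\left[\min\Big\{\sqrt{d\log N},\ dH\log S\Big\}+d\log\frac{A^Hd}{\epsilon}\right]\right)$$
*episodes.*

For fixed $A$, $H\ge3$ and $\epsilon<1/8$, Theorems 5 and 6 give the rate $\Theta(\sqrt{d\log N})$ throughout the range $H\le d\le\log N/(\log\log N)^4$. By Theorem 5, the exponential dependence on $H$ cannot be removed.

### 5.2 Key ideas in proving Theorem 6

Low rank yields a list of about $e^{d\lambda}$ decision rules that contains, for every hypothesis, a rule with expected gap about $e^{-\lambda}$. We take this precision far finer than the target accuracy.

Each sample on which such a rule has a noticeable gap is then an event of probability about $e^{-\lambda}$. A union bound over $N$ hypotheses allows only $(\log N)/\lambda$ such samples. Selecting from the list costs about $d\lambda$ samples, and the two costs balance at $\sqrt{d\log N}$.

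The learner does not know this list, and a list fitted to the data need not generalize. We therefore fit the list to a sample that includes the current trajectory and use exchangeability.

## 6 Conclusion

A large function class costs nothing under Dirac BE dimension, and costs the full $\log N$ under roll-in BE dimension. Under Q-type Bellman rank, at constant accuracy, it costs $\min\{\log N,A^{\Theta(H)}\sqrt{\log N}\}$ up to factors polynomial in $d$, $H$ and $\log\log N$.

Our lower bounds are for constant accuracy, and we have not matched the constant in the exponent of $A$. We also do not know whether the square-root rate is attainable by a learner that must output a greedy policy.

## A Proofs for Section 3

Three conventions apply to all our constructions.

- At each step we describe only the states belonging to that step. Every other state has reward zero, has value zero under all functions in the class, and moves to an absorbing sink.
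- We may increase $A$ by duplicating an action, and increase $H$ by appending idle steps with $\mathcal F_h=\{0\}$. This preserves completeness, Bellman rank and roll-in BE dimension.
- We evaluate the output policy by running it in episode $n+1$.

### A.1 Proof of Proposition 2

Let $r=4n+7$ and $m=32r$. Choose matrices $G_1,\dots,G_m\in\mathbb F_2^{3\times r}$ so that each nonzero $\theta\in\mathbb F_2^r$ satisfies $G_i\theta=0$ for at most $m/4$ indices. Such matrices exist: by Hoeffding's inequality, uniformly random ones fail with probability at most $2^re^{-m/32}<1$.

Next we choose $g_1,\dots,g_m\in\mathbb F_2^r$. For independent uniform indices $i_1,\dots,i_{n+1}$, let $E$ be the event that $g_{i_{n+1}}$ lies outside the span of $g_{i_1},\dots,g_{i_n}$ and the rows of $G_{i_1},\dots,G_{i_{n+1}}$. That span has dimension at most $r-4$. For uniformly random $g_i$, we therefore have $\Pr(E)\ge(1-n/m)\frac{15}{16}\ge0.9$. Fix vectors for which $\Pr(E)\ge0.9$.

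In the MDP indexed by $\theta$, either first action has reward zero and leads to $(i,G_i\theta)$ with $i$ uniform in $[m]$. The reward at step two is
$$f_\theta((i,z),a)=\mathbf 1\{z=G_i\theta\}\cdot\frac{1+\mathbf 1\{a=\langle g_i,\theta\rangle\}}2 .$$
Let $\mathcal F_2=\{f_\theta\}$ and let $\mathcal F_1$ consist of the constants $0,1/m,\dots,1$. Each problem is complete, and both $S$ and $\log|\mathcal F|$ are $O(n)$.

**BE dimension.** We use the device from Proposition 13 of Jin et al. (2021). Let $\theta^\star$ be the true index. Under every policy, $\mathbb Ef_{\theta^\star}\ge1/2$, while $\mathbb Ef_\theta\le1/4$ for $\theta\ne\theta^\star$. So every nonzero residual at step two has mean in $[-1,-1/4]$.

The last witness of an independent sequence of length $\ell$ gives $\sqrt{\ell-1}/4\le\omega'<1$, so $\ell\le16$. At step one, each residual has the same mean under all policies, so the dimension there is at most one.

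**Error.** Draw $\theta^\star$ uniformly. Given the indices and the learner's randomness, everything seen before the last action is determined by the linear forms spanning the subspace in the definition of $E$. On $E$, the bit $\langle g_{i_{n+1}},\theta^\star\rangle$ is uniform given those forms. A wrong action loses $1/2$, so the error is at least $0.9/4>1/8$. ∎

### A.2 Proof of Proposition 3

Set $\omega=1/(2K)$ and
$$\mathcal F_h'=\{u\in\mathcal F_h:\ \dim_{\rm DE}(\mathcal F_h-u,\mathcal D_\Delta,\omega)\le d\}.$$
If $u=\mathcal T_hf_{h+1}$, then $u\in\mathcal F_h$ by completeness. Since $\mathcal F$ is a product, $\mathcal F_h-u$ consists of Bellman residuals, so $u\in\mathcal F_h'$. Hence $\mathcal F'$ is complete. As a subclass, it has BE dimension at most $d$.

Partition $\mathcal F_h'$ recursively. If two members of a part differ by more than $2\omega$ at some point $x$, split that part according to the value at $x$, using intervals of length $\omega/\sqrt d$.

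Suppose some $u$ undergoes $d+1$ splits, at $x_1,\dots,x_{d+1}$. The $i$-th part containing $u$ has a member $u_i$ with $|u_i(x_i)-u(x_i)|>\omega$ and $|u_i(x_t)-u(x_t)|\le\omega/\sqrt d$ for all $t<i$. This is an independent sequence of length $d+1$ for $\mathcal F_h-u$, a contradiction.

So there are at most $(1+\sqrt d/\omega)^d$ final parts, each of diameter at most $1/K$. Multiply over $h$ and apply (1). ∎

### A.3 Proof of Proposition 4

Both the actions and the indices $\theta$ are real polynomials. In the MDP indexed by $\theta$, every first action has reward zero and leads to $(e,\theta(e))$ with $e$ uniform on $[0,1]$. The reward at step two is
$$f_\theta((e,z),a)=\mathbf 1\{z=\theta(e),\ a=\theta\}.$$
Let $\mathcal F_2=\{f_\theta\}$ and let $\mathcal F_1$ consist of the constants $0$ and $1$. In each factor the functions have disjoint supports, so the Littlestone dimension is one.

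Distinct polynomials agree at finitely many points. Thus $\max_af_\theta(s_2,a)=0$ almost surely when $\theta\ne\theta^\star$, and the problem is complete. Every row of $\mathcal E_2$ is either zero or the single function $f'\mapsto-\mathbb E_{\pi_{f'}}f_{\theta^\star}$. Every row of $\mathcal E_1$ is constant. So the Bellman rank is one.

Give $\theta^\star$ independent Gaussian coefficients up to degree $n+1$. Conditionally on the $n+1$ second-step states, its law has no atoms. Given those states and the learner's randomness, the actions played as long as all rewards are zero form a fixed finite sequence. Almost surely none equals $\theta^\star$. The optimal value is one, so the error is one. ∎

### A.4 Proof of Theorem 1

**Dirac BE dimension.** Apply Proposition 3 with $K$ large enough in terms of $d,H,\epsilon$, and output the policy from a uniformly random episode.

**Bellman rank.** The upper bounds are Theorem 6. For the lower bounds, apply Lemma 7 below with $A=2$, $T=D=1$ and $k=2n$. This gives rank at most $3$, $\log|\mathcal F|=O(n^2)$ and $\log S=O(n)$.

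**Roll-in BE dimension.** The lower bounds are Proposition 2. For the upper bounds, collect $n$ uniformly random trajectories and maximize the importance-weighted return over a finite policy set $\Pi$ containing an optimal policy. Hoeffding's maximal inequality bounds the error by $2A^H\sqrt{\log(2|\Pi|)/(2n)}$. Take $\Pi$ to be the at most $N$ greedy policies, or all $A^{SH}$ deterministic policies. ∎

## B Proofs for the Lower Bound

### B.1 The hard instances

**Lemma 7.** *Let $A\ge2$ and $T,D,k,n\ge1$ be integers with $4n\le DkA^T$. There is a prime $q$ with $\log q=O(k\log A+\log(2nT))$ and a family of complete problems with horizon $T+2$ and a common class $\mathcal F$ such that:*

1. *the Bellman rank is at most $TD+2$;*
2. *$|\mathcal F|\le(q+1)\big(A^{TDk}q^{n+1}\big)^T$ and $S=O(A^TDk\,q^{TD+2})$;*
3. *every learner using $n$ episodes has worst-case error at least $1/8$.*

*Proof.* The actions are $0,\dots,A-1$. Put $L=A^k$ and $\gamma=1/(16(n+2))$. Let $q$ be a prime between $4TL^3(n+1)^2/\gamma$ and twice that number.

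**Indices.** A *key* is an array $j=(j_{t,i})\in\{0,\dots,L-1\}^{T\times D}$. We view each entry as an integer, as a string of $k$ digits in base $A$, and as an element of $\mathbb F_q$. An index is a pair $\theta=(j,\xi)$, where $\xi$ is a polynomial over $\mathbb F_q$ of degree at most $n$.

**Contexts.** There are two kinds of contexts. A key $j$ recommends an action sequence $\sigma_j(x)$ of length $T$ for each.

- A *lock context* is $x=(i,l,v,e,z)\in[D]\times[k]\times\mathbb F_q^{T\times D}\times\mathbb F_q\times\mathbb F_q$. Here $\sigma_j(x)_t$ is the $l$-th digit of $j_{t,i}$. We say that $\theta$ *recognizes* $x$ if $z=\langle j,v\rangle+\xi(e)$.
- A *balancing context* is $x=(i,c)\in[D]\times\{0,\dots,L-1\}$. Here $\sigma_j(x)_t=\mathbf 1\{c\ne j_{t,i}\}$.

The distribution $P_\theta$ picks each kind with probability $1/2$. All coordinates are independent and uniform, except that $z=\langle j,v\rangle+\xi(e)$.

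**Winning probabilities.** For an action sequence $a$, let $\Delta$ be its Hamming distance from $\sigma_j(x)$, and put
$$\rho=(1-\gamma)\mathbf 1\{\Delta=0\}+\gamma(1-\Delta/T).$$
For $c,c'\in\{0,\dots,L-1\}$, let $\mathrm{dig}(c,c')$ be the fraction of digits in which they differ. Define
$$\mu(c,c)=1,\qquad\mu(c,c')=4(c-c')^2-1-2\,\mathrm{dig}(c,c')\quad(c\ne c'),$$
so that $1\le\mu\le4L^2$. Now set
$$R_\theta(x,a)=\begin{cases}\rho,&x\text{ a lock context recognized by }\theta,\\[3pt] \dfrac{2T+1-2\Delta-\rho}{q-1},&x\text{ any other lock context},\\[8pt] \dfrac Lq\Big(4TL^2-\sum_t\mu(c,j_{t,i})\,\mathbf 1\{a_t\ne\sigma_j(x)_t\}\Big),&x=(i,c).\end{cases}$$
All values lie in $[0,1]$, and those in the last line are at most $\gamma$.

In every line, changing a wrong $a_t$ to $\sigma_j(x)_t$ strictly increases $R_\theta$. In the middle line this holds because $-2\Delta$ rises by two while $\rho$ rises by at most one.

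**The MDP.** In the MDP indexed by $\theta^\star=(j^\star,\xi^\star)$, every first action leads to a context $x\sim P_{\theta^\star}$. Then come $T$ decision steps, during which the state records $x$ and the actions taken so far. After $a_1,\dots,a_T$, the process moves to a winning state with probability $R_{\theta^\star}(x,a)$, and to the sink otherwise. The only nonzero reward is a reward of one in the winning state at step $T+2$.

**The class.** At the $t$-th decision step the class consists of the functions
$$f_{\theta,t}(x,a_{1:t})=R_\theta\big(x,a_{1:t},\sigma_j(x)_{t+1:T}\big).$$
At step $T+2$ it contains only the reward function. We specify $\mathcal F_1$ below.

By strict monotonicity, the unique greedy action of $f_{\theta,t}$ is $\sigma_j(x)_t$, whatever the earlier actions were. This has two consequences.

First, the Bellman backup of $f_{\theta,t+1}$ is $f_{\theta,t}$, and the backup of the final reward is $f_{\theta^\star,T}$. So completeness holds at the decision steps, and every residual there has the form $f_{\theta,t}-f_{\theta',t}$.

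Second, $\sigma_j(x)_t$ depends only on row $t$ of $j$. So every greedy policy of the product class plays $\sigma_b(x)$ for some key $b$. In particular, its actions ignore $(v,e,z)$.

**The rank.** Let
$$J_\theta(b)=\mathbb E_{x\sim P_{\theta^\star}}R_\theta(x,\sigma_b(x)).$$
Let $p_\theta$ be the probability that $\theta$ recognizes $x$, given that $x$ is a lock context. Recognition is independent of $(i,l)$. If $j\ne j^\star$, then $\langle j-j^\star,v\rangle$ is uniform and independent of $e$, so $p_\theta=1/q$. In all cases $p_\theta\in\{0,1/q,\dots,1\}$.

Suppose first that $p_\theta=1/q$. The terms $\rho$ cancel, and the conditional mean over lock contexts is
$$\frac1q\Big(2T+1-\frac2D\sum_{t,i}\mathrm{dig}(b_{t,i},j_{t,i})\Big).$$

At a balancing context $(i,c)$, the actions $\sigma_b(x)_t$ and $\sigma_j(x)_t$ differ exactly when $b_{t,i}\ne j_{t,i}$ and $c\in\{b_{t,i},j_{t,i}\}$. The conditional mean over balancing contexts is therefore
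$$\frac1q\Big(4TL^3-\frac1D\sum_{t,i}\big[4(b_{t,i}-j_{t,i})^2-2\,\mathrm{dig}(b_{t,i},j_{t,i})\big]\Big).$$
The digit terms cancel when we average these two means.

For fixed $j$, the quantity $J_\theta(b)$ is affine in $p_\theta$, and $p_\theta\ne1/q$ forces $j=j^\star$. Hence, for every $\theta$,
$$J_\theta(b)=\frac{2T+1+4TL^3}{2q}-\frac{2\|b-j\|_2^2}{qD}+\Big(p_\theta-\frac1q\Big)\Psi(b),\tag{3}$$
where the function $\Psi$ depends only on $j^\star$, and $\Psi(j^\star)=\frac12\big(1-\frac{2T}{q-1}\big)$.

Under the policy with key $b$, the mean of $f_{\theta,t}$ is $J_\theta(b_{\le t},j_{>t})$. In the difference of two such means, the term $\|b_{\le t}\|_2^2$ cancels. By (3), every row of the Bellman error matrix at this step lies in the span of the following functions of $b$:
$$1,\qquad b_{s,i}\ \ (s\le t,\ i\le D),\qquad\Psi(b_{\le t},j^\star_{>t}).$$
There are at most $TD+2$ of them.

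The backup of $f_{\theta,1}$ to the initial state is the constant $J_\theta(j)$. By (3), it belongs to a set of at most $q+1$ values that does not depend on $\theta^\star$. Let $\mathcal F_1$ consist of these constants. The problem is then complete, the first step has rank at most one, and the last step has rank zero. This proves part 1. Part 2 follows by counting.

**The error.** Draw $\theta^\star$ uniformly. Compare the $n+1$ episodes with an idealized experiment in which every $z$ is independently uniform, and the learner wins exactly when $x$ is a lock context and $a=\sigma_{j^\star}(x)$.

The coordinates $e$ are distinct except with probability $(n+1)^2/q\le\gamma$. When they are distinct, the values $\xi^\star(e)$ are independent and uniform. The winning probabilities in the two experiments differ by at most $\gamma$ per episode. So the experiments can be coupled to agree except with probability $(n+2)\gamma=1/16$.

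In the idealized experiment, the $Dk$ locks $(i,l)$ have independent secrets. Each is uniform among $A^T$ sequences and independent of the contexts. Suppose episode $n+1$ presents a lock that has appeared $\nu$ times before. Condition on the contexts, the learner's randomness and all other secrets.

Until its first success on this lock, the learner makes a fixed sequence of guesses for it. So it opens the lock in episode $n+1$ with probability at most $(\nu+1)/A^T$. Since $\mathbb E\nu=n/(2Dk)\le A^T/8$, its idealized expected reward is at most
$$\frac12\Big(\frac18+\frac12\Big)=\frac5{16}.$$
Its true expected reward is thus at most $3/8$, whereas $V_1^\star(s_1)\ge1/2$. This proves part 3. ∎

### B.2 Proof of Theorem 5

Let $D_0=\lfloor(d-2)/(H-2)\rfloor$, so that $D_0\ge\max\{1,d/(2H)\}$. Apply Lemma 7 with $A'$ actions, where
$$A'=\min\{A,4n\},\qquad T=\min\{H-2,\lceil\log_{A'}4n\rceil\},\qquad B=(A')^T,$$
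$$D=\min\{D_0,\lceil4n/B\rceil\},\qquad k=\lceil4n/(DB)\rceil.$$
Then $4n\le DkB$ and $TD+2\le d$. It remains to bound $|\mathcal F|$.

We have $T=O(\log2n)$, $B\le16n^2$ and $Dk\le8n/B+1$. Hence $TDk\log A'=Dk\log B=O(n)$, and Lemma 7 gives
$$\log|\mathcal F|=O\big(n\log^2(2n)+Tnk\log A'\big).$$

If $k=1$, the first term absorbs the second. If $k\ge2$, then $DB<4n$. This forces $A'=A$, $T=H-2$, $D=D_0$ and $k\le8n/(D_0A^{H-2})$. In both cases,
$$\log|\mathcal F|=O\left(n\log^2(2n)+\frac{H^2n^2\log A}{dA^{H-2}}\right).$$
This is at most $\log N$ when $c$ is small enough. ∎

## C Proofs for RELIST

Put $B=A^H$, $\delta=\epsilon/(6HB)$ and $\iota=\log(Bd/\epsilon)$. According to which term attains the minimum in Theorem 6, choose

- **(a)** $\lambda=1+\sqrt{(\log N)/d}$ and $\beta=\lceil\log(HN/\delta)/\lambda\rceil$, or
- **(b)** $\lambda=\log((SA)^H/\delta)$ and $\beta=1$.

For a large absolute constant $C_0$, set
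$$n=\left\lceil\frac{C_0B^2H^5d(\lambda+\iota)}{\epsilon^2}\right\rceil,\qquad m=2n,\qquad\alpha=\frac{e^{-\lambda}}{m^2},\qquad\Lambda=(3/\alpha)^{d+1}.$$

For the analysis, let $\tau^{2n}$ be one more independent trajectory with uniformly random actions. The rules $\hat p_h$ are defined by the formula in Algorithm 1, whether or not $\tau^{2n}$ follows them.

### C.1 Existence of short lists

**Lemma 8.** *With probability at least $1-\delta$, every prefix has an adequate set for $X=[2n]$, and hence also for $X=I$.*

*Proof.* Fix $h$ and $g\in\Pi_{<h}$. Consider the matrix
$$W(u,p)=\mathbb E_g[u(s_h,p(s_h))],\qquad u\in\mathcal F_h,\ p\in\Pi_h.$$

Replace the $h$-th component of $Q^\star$ by $u$. The resulting function belongs to the product class $\mathcal F$ and has residual $u-Q_h^\star$ at step $h$. Also, $(g,p)$ extends to a greedy policy of $\mathcal F$. So the numbers $W(u,p)-W(Q_h^\star,p)$ form a submatrix of $\mathcal E_h$, and $W$ has rank at most $d+1$.

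The columns of $W$ lie in the unit ball of a subspace of $\ell_\infty$ of dimension at most $d+1$. By the volume bound, a maximal $\alpha$-separated set of columns has size at most $(1+2/\alpha)^{d+1}\le\Lambda$. Let $C(g)\subseteq\Pi_h$ index such a set.

For each $u$, choose $p_{g,u}\in C(g)$ whose column is within $\alpha$ of the column of $\pi_u$. Then
$$\mathbb E_g[\mathrm{gap}_u(s_h,p_{g,u})]=W(u,\pi_u)-W(u,p_{g,u})\le\alpha.\tag{4}$$
These choices do not depend on the data. We show that all the sets $C(g)$ are adequate with probability at least $1-\delta$.

**Case (a).** Call a trajectory bad for $(g,u)$ if it follows $g$ and $\mathrm{gap}_u(s_h,p_{g,u})>1/m$. By (4) and Markov's inequality, a trajectory is bad with probability at most $m\alpha=e^{-\lambda}/m$. So at least $\beta$ trajectories are bad with probability at most
$$\binom m\beta\Big(\frac{e^{-\lambda}}m\Big)^\beta\le e^{-\lambda\beta}\le\frac\delta{HN}.$$
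Otherwise the sum in (2) is at most $(\beta-1)+1=\beta$. Take a union bound over the at most $HN$ triples $(h,g,u)$.

**Case (b).** There are at most $(SA)^H$ possible trajectories. So, with probability at least $1-\delta$, each sampled trajectory has probability at least $e^{-\lambda}/m$ under uniformly random actions.

On this event, if $\tau^i$ follows $g$, then $g$ reaches $s_h^i$ with probability at least $e^{-\lambda}/m$. By (4), $\mathrm{gap}_u(s_h^i,p_{g,u})\le1/m$. This holds for all $g$ and $u$ simultaneously, so the sum in (2) is at most one. ∎

### C.2 Concentration on the tree of lists

Let $\mathsf T$ be the tree rooted at the empty prefix in which the children of $g$ are the prefixes $(g,p)$ with $p\in\mathrm{List}_I(g)\cup\mathrm{List}_{[2n]}(g)$. Let $\mathsf T'$ be the subtree generated by $\mathrm{List}_{[2n]}$ alone. The tree $\mathsf T$ has at most $H(2\Lambda)^H$ edges.

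Write $J=\{n+1,\dots,2n\}$. For $g\in\Pi_{<h}$, $p\in\Pi_h$ and $X\in\{I,J\}$, define
$$\Phi(g)=\frac1n\sum_{i\in I}w^i(g)\Big(\sum_{t<h}r_t^i+V_h^\star(s_h^i)\Big),\qquad\mathcal L_X(g,p)=\frac1n\sum_{i\in X}w^i(g)\,\mathrm{gap}_{Q_h^\star}(s_h^i,p).$$
The definition of $\Phi$ also covers full policies, with $V^\star_{H+1}=0$. Put
$$\ell=\log\big(2H(2\Lambda)^H/\delta\big),\qquad\eta=B\sqrt{2\ell/n}.$$

**Lemma 9.** *With probability at least $1-2\delta$,*
$$|\Phi(g,p)-\Phi(g)+\mathcal L_I(g,p)|\le\eta\quad\text{on every edge of }\mathsf T,\tag{5}$$
$$|\mathcal L_I(g,p)-\mathcal L_J(g,p)|\le\eta\quad\text{on every edge of }\mathsf T'.\tag{6}$$

*Proof.* For (5), fix $h$ and condition on all $2n$ trajectories up to $s_h$. This determines the edges $(g,p)$ with $p\in\Pi_h$, together with $\Phi(g)$ and $\mathcal L_I(g,p)$.

The $n$ summands of $\Phi(g,p)$ are conditionally independent and lie in $[0,B]$. Since $a_h^i$ is uniform, the $i$-th summand has conditional mean
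$$w^i(g)\Big(\sum_{t<h}r_t^i+Q_h^\star(s_h^i,p(s_h^i))\Big).$$
These means average to $\Phi(g)-\mathcal L_I(g,p)$. Hoeffding's inequality and a union bound give (5) with probability at least $1-\delta$.

For (6), condition on the unordered pairs $\{\tau^i,\tau^{n+i}\}$. This determines $\mathsf T'$, because $\mathrm{List}_{[2n]}$ is symmetric. On each edge, $\mathcal L_I-\mathcal L_J$ is then an average of $n$ independent symmetric variables in $[-B,B]$. It exceeds $\eta$ in absolute value with probability at most $2e^{-\ell}$. A union bound completes the proof. ∎

### C.3 Proof of Theorem 6

Let $\zeta=B\beta/n$. In Steps 1 and 2 we work on the events of Lemmas 8 and 9. Taking $u=Q_h^\star$ in (2) shows that each of $\mathrm{List}_I(g)$ and $\mathrm{List}_{[2n]}(g)$ contains a rule $p$ with $\mathcal L_I(g,p)\le\zeta$.

**Step 1. The scores are accurate.** We claim that every node $g\in\mathsf T$ of length $t$ satisfies
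$$|U(g)-\Phi(g)|\le(H-t)(\eta+\zeta).\tag{7}$$
For $t=H$, the two quantities are equal. For $t<H$, inequality (5) and $\mathcal L_I\ge0$ give
$$\Phi(g)-\zeta-\eta\le\max_{p\in\mathrm{List}_I(g)}\Phi(g,p)\le\Phi(g)+\eta.$$
So (7) follows by backward induction.

**Step 2. The selected rules have small loss.** Let $g=\hat p_{<h}$, which is a node of $\mathsf T'$. By (5) and (7), every $p\in\mathrm{List}_{[2n]}(g)$ satisfies
$$|U(g,p)-\Phi(g)+\mathcal L_I(g,p)|\le\eta+(H-1)(\eta+\zeta).$$
The rule $\hat p_h$ maximizes $U(g,\cdot)$ on this list, and some member of the list has loss at most $\zeta$. Therefore $\mathcal L_I(g,\hat p_h)\le2H(\eta+\zeta)$. By (6),
$$\mathcal L_J(\hat p_{<h},\hat p_h)\le3H(\eta+\zeta).\tag{8}$$
Outside the good events, which fail with probability at most $3\delta$, this loss is at most $B$.

**Step 3. From the sample to the output policy.** Given $\tau^1,\dots,\tau^{2n-1}$, the output $\hat\pi$ is a deterministic history-dependent policy, because $\hat p_h$ uses $\tau^{2n}$ only up to $s_h$. The weight $w^{2n}(\hat p_{<h})$ is exactly the likelihood ratio of its first $h-1$ actions against uniformly random actions. Hence
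$$\mathbb E\,\mathbb E_{\hat\pi}\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big]=\mathbb E\big[w^{2n}(\hat p_{<h})\,\mathrm{gap}_{Q_h^\star}(s_h^{2n},\hat p_h)\big].$$

The scores use only the trajectories in $I$, and the lists are symmetric. So $\hat p_1,\dots,\hat p_H$ are unchanged when the trajectories in $J$ are permuted. By exchangeability, the right side equals $\mathbb E\,\mathcal L_J(\hat p_{<h},\hat p_h)$.

The left sides sum over $h$ to the error of $\hat\pi$, by telescoping. By (8), the error is at most
$$3H^2(\eta+\zeta)+3\delta HB=3H^2(\eta+\zeta)+\epsilon/2.$$

**Step 4. The parameters.** Our choice of $n$ gives $\log n=O(\lambda+\iota+\log C_0)$, and so $\ell=O(Hd(\lambda+\iota+\log C_0))$. In both cases (a) and (b), $\beta=O(d\lambda+\iota)$. Thus
$$\eta^2=O\Big(\frac{\epsilon^2\log C_0}{C_0H^4}\Big),\qquad\zeta=O\Big(\frac{\epsilon^2}{C_0H^5}\Big).$$
For $C_0$ large enough, both $\eta$ and $\zeta$ are at most $\epsilon/(12H^2)$, and the error is at most $\epsilon$.

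The algorithm uses $2n-1$ episodes. Substituting the value of $\lambda$ gives the stated bound. ∎
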